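# Sharp Conditions for Uniformly Bounded Loss of Re-solving Heuristics in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quantity-based network revenue management with Poisson arrivals. Bumpensanti and Wang showed that following the acceptance probabilities of a frequently re-solved linear program (LP) can lose $\Omega(\sqrt T)$ over a horizon of length $T$. They obtained uniformly bounded loss by re-solving infrequently and applying thresholds. We determine how much adjustment of the LP probabilities is necessary, measuring regret in the worst case over capacities.

First, suppose the LP is re-solved every period and each probability $p$ is replaced by $f(p)$, with $f$ nondecreasing. On any network in which two classes pay different unit prices for some resource, regret is bounded if and only if $f(u)+1-f(1-u)=O(u^2)$. In particular, it suffices to flip the LP's coin three times and follow the majority.

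Second, for generic fares, we find the exact order of regret under regular thresholds of order $\sqrt{\log\tau/\tau}$, where $\tau$ is the remaining time. The critical threshold is $\sigma\sqrt{\log\tau/\tau}$ for an explicit network constant $\sigma$, and its regret is $\Theta(\log T)$. Every probabilistic allocation policy whose adjustments are smaller by a constant factor has polynomial regret.

## 1. Introduction

In the *network revenue management* (NRM) problem, a firm holds fixed stocks of several resources and sells them over a finite horizon. Each customer belongs to a class, which specifies a fare and a bundle of resources. The firm accepts or rejects each customer on arrival and seeks to maximize expected revenue. The standard example is an airline, whose resources are flight legs and whose classes are itinerary–fare pairs. The exact dynamic program is too large to solve, so heuristics are judged by their *regret* against a seller who knows demand in advance.

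### 1.1. Deterministic LP approximation and re-solving heuristics

Replacing demand by its mean gives the deterministic linear program (DLP). Its solution can be read as an acceptance probability for each class. Static controls based on the DLP lose $O(\sqrt T)$ (Gallego and van Ryzin 1997), and one well-timed re-solve lowers the order of the loss (Reiman and Wang 2008). Jasin and Kumar (2012) proved that re-solving in every period, a policy called FR, has bounded loss if the DLP solution is nondegenerate.

Bumpensanti and Wang (2020) gave a degenerate instance on which FR has regret $\Omega(\sqrt T)$. Their policy IRT re-solves when the remaining time falls from $\tau$ to $\tau^{5/6}$, and it rounds any probability within $\tau^{-1/4}$ of 0 or 1. Its regret is bounded uniformly over horizons and capacities. They also tested FRT, which uses the same thresholds but re-solves every period, and their experiments point to thresholding as the more important ingredient. Arlotto and Gurvich (2019), for one resource, and Vera and Banerjee (2021), for networks, obtained bounded regret by rounding at $1/2$.

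Thus some adjustment of FR's probabilities is needed, and several large adjustments work. We locate the boundary between these cases.

### 1.2. Main contributions

All statements concern the worst regret over capacities and over horizons up to $T$.

**Fixed rounding rules.** Theorem 1 treats policies that replace $p$ by a nondecreasing function $f(p)$. Suppose two classes pay different unit prices for some resource. Then regret is bounded exactly when $f$ is quadratically flat at both endpoints. If $f$ leaves its endpoint values 0 and 1 at most linearly, we also obtain the exact order of regret.

The upper bound holds on every network. It shows that thresholds can be dispensed with altogether, since $f(p)=3p^2-2p^3$ has bounded regret. The usual period-by-period analysis gives only $O(\log T)$ for this rule. We remove the logarithm by bounding the time spent near degeneracy.

**Shrinking thresholds.** For generic fares, Theorem 2 shows that FRT with thresholds $\theta_\tau$ has regret at most a constant times
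$$\sum_{\tau\le T}\tau^{-1/2}\exp\!\big(-\tau\theta_\tau^2/(2\sigma^2)\big),$$
where $\sigma$ is computed from the LP bases. For regular thresholds of order $\sqrt{\log\tau/\tau}$, we prove a matching lower bound on every such network. Convergence of the series is then necessary and sufficient for bounded regret. Theorem 3 shows that no other way of adjusting the probabilities, even a history-dependent one, lowers the constant $\sigma$.

**The exponents of IRT.** Proposition 1 finds all pairs that can replace $(5/6,1/4)$. The schedule exponent can be lowered to any number above $3/4$, but not to $3/4$. The threshold exponent $1/4$ is the only one that works for all of these schedules.

### 1.3. Other related work

Our regret decomposition is a dual form of the compensated coupling of Vera and Banerjee (2021), and the upper bound in Theorem 2 sharpens their argument. It covers FRT with $\tau^{-1/4}$ thresholds, for which Bumpensanti and Wang anticipated that this technique would help. Vera et al. (2025) study the geometry and robustness of policies with constant thresholds.

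Margins of order $\sqrt{\log\tau/\tau}$ were used as *sufficient* conditions by Besbes et al. (2025) and Jiang et al. (2022), in models with continuous rewards. Balseiro and Xia (2022) use thresholds in fair allocation. Chen and Wang (2025) identify continuous reward distributions for which unadjusted re-solving has polylogarithmic regret. Li et al. (2024) allow any schedule exponent above $1/2$. Unlike IRT, their policy updates its decisions between re-solves.

To our knowledge, earlier work gives neither a characterization of rounding rules nor a sharp lower bound on the size of thresholds.

### 1.4. Notation

We write $\|\cdot\|$ for the $\ell_1$ norm, $a\wedge b=\min\{a,b\}$, and $\bar\Phi$ for the standard normal upper tail. The letters $K$ and $c$ denote positive constants that may change from line to line. They may depend on the network and on constants in a theorem's hypotheses, but not on the horizon or the capacities. The same applies to $O$, $\Omega$ and $\Theta$.

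## 2. Problem Formulation and Approximations

There are $m$ resources with capacity vector $C\ge0$, and $n$ classes. Class $j$ arrives as an independent Poisson process of rate $\lambda_j>0$. It pays $r_j>0$ and consumes the nonzero vector $A_j\ge 0$, the $j$th column of $A=(a_{lj})$. A *network* is a triple $(A,r,\lambda)$. Let
$$V(C,d)=\max\{r\cdot y:\ Ay\le C,\ 0\le y\le d\}.\tag{1}$$

The horizon consists of $T$ unit periods, labeled by the remaining time $\tau=T,\dots,1$. At the start of period $\tau$, the history is $\mathcal F_\tau$ and the capacity is $C(\tau)$. The vectors of arrivals and acceptances in that period are $N(\tau)$ and $z(\tau)$. The remaining demand is $D(\tau)=N(\tau)+\dots+N(1)$.

### 2.1. Asymptotic framework

The *regret* of a policy is the hindsight optimum $\mathrm E\,V(C,D(T))$ minus the policy's expected revenue. For a fixed network, let $\mathrm{Reg}(T)$ be the supremum of the regret over all capacities and all horizons at most $T$. The guarantee for IRT is $\mathrm{Reg}(T)=O(1)$.

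That guarantee places the optimal policy within a constant of the hindsight optimum. Our lower bounds therefore also hold, up to an additive constant, for the loss against the optimal policy.

### 2.2. Probabilistic allocation policies

Let $y(\tau)$ be an optimal solution of (1) at $(C(\tau),\tau\lambda)$, with ties broken in any non-anticipating way. The *LP probabilities* are $p_j(\tau)=y_j(\tau)/(\tau\lambda_j)$.

A *probabilistic allocation policy* chooses an $\mathcal F_\tau$-measurable vector $q(\tau)\in[0,1]^n$. In period $\tau$ it *selects* each class $j$ arrival independently with probability $q_j(\tau)$. A selected customer is accepted if capacity permits. FR is the case $q=p$.

Let $\tilde z(\tau)$ count the selected customers, and let $\ell(\tau)=\|\tilde z(\tau)-z(\tau)\|$ count the *lost sales*. Given $\mathcal F_\tau$, the counts $\tilde z_j$ and $N_j-\tilde z_j$ are independent Poisson variables with means $\lambda_jq_j$ and $\lambda_j(1-q_j)$.

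### 2.3. Bid prices and a decomposition of regret

Take a set $S$ of resources and a set $B$ of classes such that $A_{S,B}$ is square and invertible; both may be empty. Define $\pi$ by $\pi\cdot A_j=r_j$ for $j\in B$ and $\pi_l=0$ for $l\notin S$. We call $(S,B)$ a *basis* if $\pi\ge0$. Let $\mathcal P$ be the finite set of price vectors of bases.

Put $\mu^\pi=(r-A^\top\pi)^+$ and $\nu^\pi=(A^\top\pi-r)^+$. By LP duality, $V(C,d)=\min_{\pi\in\mathcal P}(\pi\cdot C+\mu^\pi\cdot d)$. Since $r=A^\top\pi+\mu^\pi-\nu^\pi$, every optimal $y$ satisfies
$$\Delta^\pi(C,d):=\pi\cdot C+\mu^\pi\cdot d-V(C,d)=\pi\cdot(C-Ay)+\mu^\pi\cdot(d-y)+\nu^\pi\cdot y.\tag{2}$$
The gap $\Delta^\pi$ is nonnegative and Lipschitz. We call $\pi$ *optimal* at $(C,d)$ if the gap is zero.

Define
$$R(\tau)=V(C(\tau),D(\tau))-r\cdot z(\tau)-V(C(\tau-1),D(\tau-1)),$$
$$L^\pi(\tau)=\mu^\pi\cdot(N(\tau)-z(\tau))+\nu^\pi\cdot z(\tau).$$
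The regret is $\sum_\tau\mathrm E R(\tau)$. The quantity $L^\pi\ge0$ is the cost of the decisions that disagree with the bid prices $\pi$. Substituting the same expression for $r$ gives, for every $\pi\in\mathcal P$,
$$R(\tau)=L^\pi(\tau)+\Delta^\pi(C(\tau-1),D(\tau-1))-\Delta^\pi(C(\tau),D(\tau)).\tag{3}$$

## 3. Frequent Re-solving with a Fixed Rounding Rule

### 3.1. Definition of the FR($f$) policy

A *rounding rule* is a nondecreasing map $f:[0,1]\to[0,1]$. The policy FR($f$) uses $q_j(\tau)=f(p_j(\tau))$. Define
$$\psi(u)=f(u)+1-f(1-u),\qquad M_f(T)=\sup_{T^{-1/2}\le u\le1}\frac{\psi(u)}{u^2}.$$
A network has *fare competition* if some resource $l$ is used by two classes with different values of $r_j/a_{lj}$.

### 3.2. Analysis of the FR($f$) policy

**Theorem 1.** *Let $f$ be a rounding rule, and consider FR($f$).*

1. *If $\psi(u)\le K_0u$ on $[0,1]$ for some $K_0$, then $\mathrm{Reg}(T)=O(M_f(T))$ on every network.*
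2. *On every network with fare competition, $\mathrm{Reg}(T)\ge c\min\{1/u,\ \psi(u)/u^2\}$ for all $u\in[T^{-1/2},1]$.*

*Consequently, on a network with fare competition, regret is uniformly bounded if and only if $\psi(u)=O(u^2)$ as $u\downarrow0$. If such a network is used with a rule satisfying the hypothesis of part 1, then $\mathrm{Reg}(T)=\Theta(M_f(T))$.*

The rule $f(p)=3p^2-2p^3$ follows the majority of three coins of bias $p$. It has $\psi(u)\le6u^2$, so its regret is bounded on every network.

Three coins are necessary. A rounding rule that uses two coins is a polynomial of degree at most two. Then either $\psi(0)>0$, or $\psi'(0)=2(f(1)-f(0))=2$. Under fare competition, part 2 gives regret $\Omega(\sqrt T)$ in both cases.

The proof is in Appendix A, and we outline the upper bound here. Let $Z(\tau)=\Delta^\pi(C(\tau),\tau\lambda)/\sqrt\tau$. For a quadratically flat rule, decisions disagree with $\pi$ at rate $O(Z^2/\tau)$. The probability that $\pi$ is optimal in hindsight is $O(e^{-Z})$. Maximizing over $Z$ separately in each period would give $\sum1/\tau$.

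However, the gap is nearly a submartingale, while its normalization $\sqrt\tau$ shrinks. This pushes $Z$ upward. A bounded potential function turns this drift into the estimate $\sum_\tau\mathrm E[Z^2e^{-Z}]/\tau=O(1)$.

## 4. Frequent Re-solving with Thresholds

### 4.1. Definition of the FRT policy and the critical constant

Given thresholds $\theta_\tau\in[0,1/2]$, FRT sets
$$q_j=\begin{cases}0&\text{if }p_j<\theta_\tau,\\ 1&\text{if }p_j>1-\theta_\tau,\\ p_j&\text{otherwise.}\end{cases}$$
We write $h_\tau=\theta_\tau\sqrt\tau$.

The fares are *generic* if every basis has $\pi_l>0$ for $l\in S$ and $r_k\ne\pi\cdot A_k$ for $k\notin B$. This holds for all $r$ outside finitely many hyperplanes. It puts no restriction on capacities, so degenerate DLP solutions are allowed.

For a basis, let $U=\{k:\mu^\pi_k>0\}$ and $\Gamma=A_{S,B}^{-1}A_{S,\cdot}$. Define
$$\sigma^2=\max_{\text{bases }(S,B)}\ \max_{j\in B}\ \frac1{\lambda_j^2}\Big(\lambda_j+\sum_{k\in U}\lambda_k\Gamma_{jk}^2\Big).\tag{4}$$
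The term in parentheses is the variance, per unit time, of the number of class $j$ customers that the basis rejects in hindsight.

### 4.2. Analysis of the FRT policy

**Theorem 2.** *Suppose the fares are generic, and consider FRT. Let*
$$I(T)=\sum_{\tau=1}^T\tau^{-1/2}e^{-h_\tau^2/(2\sigma^2)}.$$

1. *For all thresholds, $\mathrm{Reg}(T)=O(I(T))$.*
2. *Suppose the thresholds are regular, meaning that for some $c_0,K_0>0$ and all large $\tau$,*
$$h_\tau^2\ge c_0\log\tau,\qquad 0\le h_\tau^2-h_{\tau-1}^2\le K_0/\tau.\tag{5}$$
*Then $\mathrm{Reg}(T)=\Theta(I(T))$.*

The lower bound holds because a shrinking threshold traps the LP solution. Let $X$ be the number of customers of one class that the LP plans to reject. Below the threshold, the policy rejects nobody, so $X$ has no drift and the threshold falls toward it. Above the threshold, rejections reduce $X$ about twice as fast as the threshold falls.

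The state therefore stays near the threshold, which is where a rejection is most likely to be regretted. In contrast to Section 3, every time scale contributes to the regret. Appendix B has the proof.

### 4.3. Lower bound for arbitrary adjustments

**Theorem 3.** *Suppose the fares are generic. For all large $T$ and every $h\in[1,\log T]$, there is a capacity vector with the following property. Every probabilistic allocation policy that satisfies*
$$|q_j(\tau)-p_j(\tau)|\le h/\sqrt\tau\quad\text{for all }j\text{ and all }\tau>T/2$$
*has regret at least $c\sqrt T\,h^{-4}e^{-h^2/(2\sigma^2)}$.*

Consider adjustments of size at most $\sigma\sqrt{\alpha\log\tau/\tau}$. If $0<\alpha<1$, every such policy has $\mathrm{Reg}(T)=\Omega(T^{(1-\alpha)/2}/\log^2T)$. If $\alpha>1$, FRT attains $\mathrm{Reg}(T)=O(1)$.

### 4.4. Revisiting the two-class example

The example of Bumpensanti and Wang has one resource and two classes, with unit rates, unit consumption and $r_1>r_2$. The basis with $B=\{2\}$ gives $\sigma^2=2$. The results above yield the following orders. Threshold formulas apply for large $\tau$.

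| Adjustment | $\mathrm{Reg}(T)$ |
|---|---|
| None (previously known) | $\Theta(\sqrt T)$ |
| $f(p)=p^a/(p^a+(1-p)^a)$, $1<a<2$ | $\Theta(T^{1-a/2})$ |
| Majority of three coins | $\Theta(1)$ |
| $\tau\theta_\tau^2$ constant | $\Theta(\sqrt T)$ |
| $\tau\theta_\tau^2=2\alpha\log\tau$, $0<\alpha<1$ | $\Theta(T^{(1-\alpha)/2})$ |
| $\tau\theta_\tau^2=2\log\tau$ | $\Theta(\log T)$ |
| $\tau\theta_\tau^2=2\log\tau+4\log\log\tau$ | $\Theta(\log\log T)$ |
| $\tau\theta_\tau^2=2\log\tau+a\log\log\tau$, $a>4$ | $\Theta(1)$ |

## 5. Analysis of the Infrequent Re-solving Policy

For $0<\beta<1$, $\gamma>0$ and $T\ge3$, define IRT($\beta,\gamma$) as follows. It solves the LP at remaining times $\tau_k=T^{\beta^k}$, up to the first $k$ with $\tau_k\le e$. It holds its probabilities fixed between solves. In every epoch but the last, it applies the threshold $\tau_k^{-\gamma}$, rounding down if both rounding conditions hold. The original policy is IRT($5/6,1/4$).

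**Proposition 1.** *If $1-\beta<\gamma<\beta-1/2$, then IRT($\beta,\gamma$) has $\mathrm{Reg}(T)=O(1)$ on every network. Otherwise it has $\mathrm{Reg}(T)=\Omega(\sqrt T)$ on the network of Section 4.4.*

Sufficiency is the argument of Bumpensanti and Wang with general exponents. Necessity has two sources. Sales postponed by rounding must fit into the remaining time, and unrounded classes must keep enough room to absorb demand noise. Appendix C has the proof.

## 6. Conclusion and Discussion

Under frequent re-solving and fare competition, a fixed rounding rule needs exactly quadratic flatness. For generic fares, the $\tau^{-1/4}$ thresholds can be reduced to $(\sigma+\varepsilon)\sqrt{\log\tau/\tau}$, but not to $\sigma\sqrt{\log\tau/\tau}$.

The capacities in our lower bounds depend on the horizon, as a uniform guarantee permits. We have not tracked how the multiplicative constants depend on the network. We also leave open the critical threshold for nongeneric fares.

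## Appendix A. Proofs for Section 3

The lemmas cited below are stated in Appendix D.

### A.1. Proof of Theorem 1, part 1

Fix $T$ and $C$, and put $M=M_f(T)$. Since $M_f$ is nondecreasing, it suffices to bound the regret at horizon $T$. The hypothesis gives $f(0)=0$ and $f(1)=1$, so $M\ge\psi(1)=2$. As $\psi$ is nondecreasing,
$$\psi(u)\le M(u^2+1/T)\quad\text{for all }u\in[0,1].$$
Also $q_j\le\psi(p_j)$ and $1-q_j\le\psi(1-p_j)$. Lemma 2 now gives
$$\sum_\tau\mathrm E\,\ell(\tau)\le KM.\tag{6}$$

For $\pi\in\mathcal P$, let $G^\pi(\tau)=\Delta^\pi(C(\tau),\tau\lambda)$ and $Z^\pi(\tau)=G^\pi(\tau)/\sqrt\tau$. Let $\tilde L^\pi$ be $L^\pi$ with $\tilde z$ in place of $z$, and let $\bar L^\pi=\mathrm E[\tilde L^\pi\mid\mathcal F_\tau]$. We omit $\pi$ and $\tau$ when they are clear.

By (2), $\nu_j>0$ implies $p_j\le KG/\tau$, and $\mu_j>0$ implies $1-p_j\le KG/\tau$. Hence
$$\bar L=\sum_j\lambda_j\big(\mu_j(1-q_j)+\nu_jq_j\big)\le K\min\Big\{1,\ \frac Z{\sqrt\tau},\ M\Big(\frac{Z^2}\tau+\frac1T\Big)\Big\}.\tag{7}$$

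**Step 1: the regret of one period.** Suppose $\pi$ is optimal at $(C(\tau-1),D(\tau-1))$. Lemma 1 gives $R(\tau)\le\tilde L^\pi+K\ell(\tau)$. Since $\Delta^\pi$ is Lipschitz, this optimality also forces
$$G^\pi\le K\|N(\tau)\|+K\|D(\tau-1)-\tau\lambda\|.$$
The indicator that $\pi$ is optimal there is therefore at most
$$\exp\big(-Z^\pi+K\|N(\tau)\|+K\|D(\tau-1)-\tau\lambda\|/\sqrt\tau\big).$$

The vector $D(\tau-1)$ is independent of everything up to the end of period $\tau$. The Poisson moment generating function shows that $\mathrm E\exp(K\|D(\tau-1)-\tau\lambda\|/\sqrt\tau)$ is bounded in $\tau$. It also gives
$$\mathrm E[\tilde Le^{K\|N\|}\mid\mathcal F_\tau]=e^K\bar L\,\mathrm Ee^{K\|N\|}.$$
Thus
$$\mathrm ER(\tau)\le K\sum_{\pi\in\mathcal P}\mathrm E\big[\bar L^\pi e^{-Z^\pi}\big]+K\,\mathrm E\ell(\tau).$$

For $\tau\le M^2$, (7) gives $\bar Le^{-Z}\le K/\sqrt\tau$, and these terms sum to at most $KM$. In view of (6) and the last bound in (7), it remains to show for each $\pi$ that
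$$\sum_{M^2<\tau\le T}\frac1\tau\,\mathrm E\big[Z(\tau)^2e^{-Z(\tau)}\big]\le K.\tag{8}$$

**Step 2: the drift of the gap.** Let $\pi'$ be optimal at $(C(\tau),\tau\lambda)$. Using $\pi'$ to bound $V$ one period later gives
$$G(\tau-1)\ge G(\tau)+(\mu^\pi-\mu^{\pi'})\cdot(z-\lambda)-(\nu^\pi-\nu^{\pi'})\cdot z.$$
With $\tilde z$ in place of $z$, the increment on the right has conditional mean $\bar L^{\pi'}-\bar L^\pi\ge-\bar L^\pi$. So
$$G(\tau-1)\ge G(\tau)+\xi-\bar L-K\ell,$$
where $\mathrm E[\xi\mid\mathcal F_\tau]=0$ and $\mathrm E[|\xi|^3\mid\mathcal F_\tau]\le K$.

For $\tau\ge2$ we have $\sqrt{\tau/(\tau-1)}\ge1+1/(2\tau)$. Writing $Z=Z(\tau)$, we obtain
$$Z(\tau-1)\ge Z+\delta-\frac{K\ell}{\sqrt\tau},\qquad \delta=\frac{Z\wedge1}{2\tau}+\frac{\xi-\bar L}{\sqrt{\tau-1}}.$$
There is a constant $v\ge1$ with $\mathrm E[\delta^2\mid\mathcal F_\tau]\le v/\tau$. Also $\mathrm E[|\delta|^3\mid\mathcal F_\tau]\le K\tau^{-3/2}$.

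**Step 3: a bounded potential.** Let $\kappa=1/(4v)$ and $F(x)=\kappa^{-1}\arctan(\kappa x)$. This function is bounded, increasing and 1-Lipschitz, and its third derivative is bounded. For $x\ge0$,
$$F'(x)=\frac1{1+\kappa^2x^2},\qquad|F''(x)|\le2\kappa(x\wedge1)F'(x).$$
Since $x^2F'(x)$ is bounded and $\tau\le T$, (7) gives $F'(Z)\bar L/\sqrt{\tau-1}\le KM\tau^{-3/2}$. Taylor's theorem then yields
$$\mathrm E[F(Z(\tau-1))-F(Z)\mid\mathcal F_\tau]\ge\Big(\frac12-\kappa v\Big)\frac{(Z\wedge1)F'(Z)}\tau-\frac{KM}{\tau^{3/2}}-\frac{K\,\mathrm E[\ell\mid\mathcal F_\tau]}{\sqrt\tau}.$$

Take expectations and sum over $M^2<\tau\le T$. The left side telescopes and is bounded. The terms $M\tau^{-3/2}$ have a bounded sum. So do the lost-sales terms, by (6) and $\sqrt\tau>M$. Finally, $\kappa v=1/4$ and $x^2e^{-x}\le K(x\wedge1)F'(x)$. This proves (8). ∎

### A.2. Proof of Theorem 1, part 2

It suffices to treat the horizon $T=\lceil u^{-2}\rceil$, for which $u\le2/\sqrt T$. By Lemma 1(c), we may assume that both $1/u$ and $\psi(u)/u^2$ exceed a large constant.

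Take a resource $l$ with fare competition, and write $a_j=a_{lj}$. Let $\rho_1>\rho_2$ be the two largest values of $r_j/a_j$ among its users. Let $J_1,J_2$ be the corresponding sets of classes, and put $b_i=\sum_{j\in J_i}a_j\lambda_j$. There are two cases.

- **Case +:** $f(u)\ge\psi(u)/2$. Set $C_l=Tb_1+K_2\sqrt T$ and $\pi=\rho_1e_l$. A *mistake* is the acceptance of a user of $l$ outside $J_1$.
- **Case −:** otherwise $1-f(1-u)\ge\psi(u)/2$. Set $C_l=Tb_1-K_2\sqrt T$ and $\pi=\rho_2e_l$. A *mistake* is the rejection of a customer in $J_1$.

In both cases $\pi\in\mathcal P$, and each mistake adds at least $c$ to $L^\pi$. Give every other resource capacity $K_3T$. The constants $K_1$, $K_2$, $K_3$ are chosen large, in that order.

Consider the first $H=\lfloor T/2\rfloor$ periods. Let $E$ be the event that cumulative arrivals stay within $K_1\sqrt T$ of their mean throughout these periods. Kolmogorov's inequality gives $\mathbb P(E)\ge3/4$. Stop once this condition has failed or at least $\sqrt T$ mistakes have occurred.

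Before stopping, the other resources can serve all of the LP's demand, so the LP is a fractional knapsack problem on $l$. Put $X=C_l(\tau)-\tau b_1$. Only demand fluctuations and mistakes move $X$ toward zero. Hence, with the sign of the case,
$$\pm X\ge\big(K_2-(K_1+1)\max_ja_j\big)\sqrt T\ge2(b_1+b_2)\sqrt T.$$

In Case +, the LP assigns $X\wedge\tau b_2$ units to $J_2$, so some $j\in J_2$ has $p_j\ge u$. In Case −, feasibility forces $p_j\le1-u$ for some $j\in J_1$. With probability at least $c$, the period has exactly one arrival and it is of class $j$. In Case + there is capacity to serve it. Each period before stopping therefore contains a mistake with conditional probability at least $c\psi(u)$.

Apply Lemma 3(c), counting periods after stopping as successes. With probability at least $1/2$, the event $E$ holds and there are at least $c\min\{\sqrt T,T\psi(u)\}$ mistakes.

Condition on such a history. By the central limit theorem, the remaining demand makes the following statements true together with probability at least $c$:

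- The other resources can serve all of $D(T)$.
- In Case +, $\sum_{J_1}a_jD_j(T)\ge C_l$.
- In Case −, $\sum_{J_1}a_jD_j(T)\le C_l\le\sum_{J_1\cup J_2}a_jD_j(T)$.

Then $\pi$ is optimal at $(C,D(T))$, and Lemma 1(b) proves part 2.

For the consequences, suppose first that $\psi(u)/u^2$ is unbounded. It then diverges along a sequence $u\to0$, so part 2 gives unbounded regret. If it is bounded, part 1 applies. Finally, $\psi(u)\le K_0u$ implies $1/u\ge\psi(u)/(K_0u^2)$, so the two bounds match. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Theorem 2, part 1

Let $\bar y$ be the optimal solution at $(C(\tau-1),D(\tau-1))$, and put $\bar w=D(\tau-1)-\bar y$. Lemma 1(a) and (2) give
$$R(\tau)\le K\sum_j\big(\tilde z_j\mathbf 1\{\bar y_j=0\}+(N_j-\tilde z_j)\mathbf 1\{\bar w_j=0\}\big)+K\ell(\tau).$$
Since $I(1)\ge c$, we may ignore boundedly many periods and assume that $\tau$ is large. The event $\|N(\tau)\|>\tau^{1/4}$ contributes $O(\tau^{-2})$ in expectation.

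Put $W=D(\tau-1)-(\tau-1)\lambda$. Outside that event, Lemma 4 shows that $\bar y_j=0$ requires
$$\max_{g\in\mathcal G_j}|g\cdot W|\ge p_j\lambda_j\tau-K\tau^{1/4}.$$
Write $u=p_j\sqrt\tau$. By Lemmas 3(a) and 4, this has conditional probability at most $K\bar\Phi(u/\sigma)$ when $u\le\log\tau$. By monotonicity, its probability is $O(\tau^{-2})$ for larger $u$.

FRT has $q_j\le2p_j$, and $q_j=0$ unless $u\ge h_\tau$. Since $u\bar\Phi(u/\sigma)\le Ke^{-u^2/(2\sigma^2)}$, we get
$$\mathrm E[\tilde z_j\mathbf 1\{\bar y_j=0\}]\le K\tau^{-1/2}e^{-h_\tau^2/(2\sigma^2)}+K\tau^{-2}.$$
The same argument, with $1-p_j$ and $1-q_j$, bounds the term containing $\bar w_j$.

For large $\tau$, a summand in Lemma 2 is at most $1/\tau$. It vanishes unless $\theta_\tau<1/(\lambda_j\tau)$, in which case $h_\tau\le K$. Lost sales therefore total $O(I(T))$. Summing over $\tau$ completes the proof. ∎

### B.2. Setup for the lower bounds

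Fix a basis $(S,B)$ and a class $j\in B$ that attain (4). Define $g$ by $g_j=1$, $g_k=\Gamma_{jk}$ for $k\in U$, and $g_k=0$ otherwise. Then $\mathrm{Var}(g\cdot N(\tau))=\sigma^2\lambda_j^2$.

Let $\lambda^U$ equal $\lambda$ on $U$ and zero elsewhere. We describe a state $(C,\tau)$ by the linear coordinates
$$\hat y_B=A_{S,B}^{-1}(C-\tau A\lambda^U)_S,\qquad s=(C-\tau A\lambda^U)_{S^c}-A_{S^c,B}\,\hat y_B,\qquad X=\tau\lambda_j-\hat y_j.$$
In one period, $\hat y_B$ and $s$ change respectively by
$$-\Gamma(z-\lambda^U)\qquad\text{and}\qquad-(A_{S^c,\cdot}-A_{S^c,B}\Gamma)(z-\lambda^U).\tag{9}$$
The columns of $\Gamma$ indexed by $B$ form the identity. The corresponding columns of the second matrix vanish.

Call a state *good* if
$$\frac{\hat y_i}{\tau\lambda_i}\in\Big[\frac14,\frac34\Big]\ \ (i\in B\setminus\{j\}),\qquad s_l\ge\frac\tau2\ \ (l\notin S),\qquad0\le X\le\tau^{2/3}.$$
For large $\tau$, the basic solution at a good state is feasible, so it is the LP solution by Lemma 4. Every capacity is then at least $c\tau$, because each row of $A_{S,B}$ has a positive entry. Hence no sale is lost in a period that starts in a good state and has at most $\sqrt\tau$ arrivals.

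In both proofs below, the initial capacity is defined by $\hat y_i=T\lambda_i/2$ for $i\in B\setminus\{j\}$, by $s_l=T$ for $l\notin S$, and by a specified value of $X(T)$.

### B.3. Proof of Theorem 2, part 2

Let $x_\tau=\lambda_jh_\tau\sqrt\tau$ and $Q(\tau)=X(\tau)/x_\tau-1$. Take $X(T)=x_T$. Condition (5) implies
$$h_\tau^2=\Theta(\log\tau),\qquad h_{2\tau}^2-h_\tau^2=O(1),\qquad\frac{x_\tau}{x_{\tau-1}}=1+\frac{1/2+o(1)}\tau.$$

Fix a large integer $\tau_0$ and let $T\ge2\tau_0$. We consider only $\tau\ge\tau_0$. Update the coordinates by (9) with $\tilde z$ in place of $z$. Stop when the state is not good, when $|Q|>1/10$, or after a period $\tau$ with more than $\sqrt\tau$ arrivals. Let $E_\tau\in\mathcal F_\tau$ be the event that no stop has occurred by the start of period $\tau$. On $E_\tau$, these coordinates are the true ones.

On $E_\tau$, FRT selects all customers in $U$ and none outside $B\cup U$. It uses $q_i=p_i$ for $i\in B\setminus\{j\}$. Hence
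$$X(\tau-1)=X(\tau)+g\cdot(N(\tau)-\lambda)-Y(\tau),\tag{10}$$
where $Y=N_j-\tilde z_j$ is conditionally Poisson with mean $(X/\tau)\mathbf 1\{Q\ge0\}$.

**Step 1: the state stays near the threshold.** On $E_\tau$, the increment of $Q$ has conditional mean
$$\frac{1+Q}\tau\Big(\frac12-\mathbf 1\{Q\ge0\}+o(1)\Big).$$
This is at least $1/(3\tau)$ if $Q<0$, and at most $-1/(3\tau)$ if $Q\ge0$. For $k\le4$, the $k$th absolute moment of the increment is at most $Kx_\tau^{-k}$. Expanding the fourth power and applying Young's inequality gives
$$\mathrm E[Q(\tau-1)^4-Q^4\mid\mathcal F_\tau]\le-\frac{4|Q|^3}{3\tau}+\frac{KQ^2}{\tau h_\tau^2}+\frac K{\tau^2h_\tau^4}\le-\frac{|Q|^3}\tau+\frac K{\tau h_\tau^6}.\tag{11}$$

Each cause of stopping is unlikely when $\tau_0$ is large.

- By (11) and Markov's inequality for the stopped process, $|Q|$ exceeds $1/10$ with probability at most $K\sum_{\tau>\tau_0}1/(\tau\log^3\tau)$. While $|Q|\le1/10$, we have $0\le X\le\tau^{2/3}$.
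- By (9), each $\hat y_i/(\tau\lambda_i)$ with $i\ne j$ is a martingale until stopping, with increment variance $O(\tau^{-2})$. This is the martingale of Jasin and Kumar (2012). It leaves $[1/4,3/4]$ with probability $O(1/\tau_0)$.
- Each $s_l$ is a martingale with bounded increment variance. It falls below $T/2$ with probability $O(1/T)$.
- The probabilities $\mathbb P(\|N(\tau)\|>\sqrt\tau)$ are summable.

We may therefore choose $\tau_0$ so that $\mathbb P(E_{\tau_0})\ge3/4$.

Let $m_\tau=\mathrm E[Q(\tau)^4;E_\tau]$. From (11),
$$m_{\tau-1}\le m_\tau-\frac{\mathrm E[|Q(\tau)|^3;E_\tau]}\tau+\frac K{\tau h_\tau^6}\le\Big(1-\frac1\tau\Big)m_\tau+\frac K{\tau h_\tau^6}.$$
Since $m_T=0$ and $h_\tau$ is nondecreasing, induction gives $m_\tau\le Kh_\tau^{-6}$. Summing the first inequality over a block $(t,2t]\subset(\tau_0,T]$ gives
$$\sum_{t<\tau\le2t}\mathrm E[|Q(\tau)|^3;E_\tau]\le Kt\,h_t^{-6}.\tag{12}$$

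**Step 2: the state is often just above the threshold.** On $E_t$,
$$X(2t)-X(t)\ge(0.9\sqrt2-1.1)x_t\ge0.17x_t.$$
The sum of $g\cdot(N(\tau)-\lambda)$ over the block has variance $O(t)=o(x_t^2)$. It is therefore at least $-0.07x_t$ with probability at least $3/4$. By (10),
$$\sum_{t<\tau\le2t}\mathrm E[Y(\tau);E_\tau]\ge x_t/20.$$

On $E_\tau$, the conditional mean of $Y(\tau)$ is at most $(Kx_t/t)\mathbf 1\{Q\ge0\}$. Hence $\sum_{t<\tau\le2t}\mathbb P(E_\tau,\ Q(\tau)\ge0)\ge ct$. By (12) and Markov's inequality, there is a constant $K_1$ such that
$$\sum_{t<\tau\le2t}\mathbb P\big(E_\tau,\ 0\le Q(\tau)\le K_1h_t^{-2}\big)\ge ct.\tag{13}$$

**Step 3: the regret in these periods.** Condition on a history counted in (13). With probability $e^{-\|\lambda\|}X/\tau\ge ch_\tau/\sqrt\tau$, the period has exactly one arrival, which is of class $j$ and is rejected.

The vector $W=D(\tau-1)-(\tau-1)\lambda$ is independent of that event. By Lemma 3(a,b), it satisfies both $g\cdot W<-X-K$ and $\|W\|\le\tau^{2/3}/2$ with probability at least
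$$c\,\bar\Phi(h_\tau/\sigma+K/h_\tau)-Ke^{-c\tau^{1/3}}\ge ch_\tau^{-1}e^{-h_\tau^2/(2\sigma^2)}.$$
When both events occur, Lemmas 5 and 1(b) give $R(\tau)\ge c$. Each history counted in (13) thus has
$$\mathrm E[R(\tau)\mid\mathcal F_\tau]\ge c\,\tau^{-1/2}e^{-h_\tau^2/(2\sigma^2)}.$$

Terms of $I(T)$ whose indices differ by a factor of at most two are comparable. Sum over the blocks with $t=\tau_0,2\tau_0,4\tau_0,\dots$. Lemma 1(c) covers the boundedly many initial terms and horizons. We obtain $\mathrm{Reg}(T)\ge cI(T)$. ∎

### B.4. Proof of Theorem 3

Take $X(T)=\lambda_j\sqrt T(h+2/h)$. Consider the first $H=\lfloor\delta T/h^2\rfloor$ periods, where $\delta\le1/2$ is a small constant. Update the coordinates with $\tilde z$ in place of $z$. Stop as soon as one of the following occurs:

- $|X-X(T)|>\lambda_j\sqrt T/h$;
- cumulative arrivals exceed $2\|\lambda\|H$;
- a period $\tau$ has more than $\sqrt\tau$ arrivals.

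Before stopping, $\hat y_B$ and $s$ have moved by at most $K\delta T$. For small $\delta$, the state is therefore good and the coordinates are the true ones. The last two causes of stopping have probability $o(1)$.

If $q=p$, the conditional mean increment of $X$ is $-X/\tau$. By (9) and the hypothesis, the actual mean increment has absolute value at most $Kh/\sqrt T$. Over $H$ periods, the total drift is at most $K\delta\sqrt T/h$, and the martingale part has variance at most $K\delta T/h^2$.

Choose $\delta$ small and apply Kolmogorov's inequality. With probability at least $3/4$, there is no stop and
$$\sum_{\tau>T-H}g\cdot(N(\tau)-\lambda)\le\sqrt T/h.$$

Before stopping, $1-p_j=X/(\tau\lambda_j)\ge(h+1/h)/\sqrt T$, while $h/\sqrt\tau\le(h+\delta/h)/\sqrt T$. So $1-q_j\ge1/(2h\sqrt T)$. By Lemma 3(c), with probability at least $1/2$ the preceding event holds and at least $c\sqrt T/h^3$ class $j$ customers are rejected.

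Condition on such a history. The inequality $X(T)+g\cdot(D(T)-T\lambda)<0$ holds if the last $T-H$ periods contribute less than $-\lambda_j\sqrt T(h+K/h)$. This is a deviation of at most $h/\sigma+K/h$ standard deviations. By Lemma 3(a), it has probability at least $ch^{-1}e^{-h^2/(2\sigma^2)}$.

The probability that $\|D(T)-T\lambda\|>T^{2/3}$ is $O(e^{-cT^{1/3}})$, which is negligible because $h\le\log T$. Outside that event, apply Lemmas 5 and 1(b) at the initial state. They charge at least $c$ for each rejected class $j$ customer, which proves the bound. ∎

## Appendix C. Proof of Proposition 1

**Sufficiency.** Choose $\eta>0$ with $1/2+\eta<\beta-\gamma$. Consider an epoch running from remaining time $\tau$ to $\tau'=\tau^\beta$, with threshold $\theta=\tau^{-\gamma}$. Define $\tilde z$, $D$ and $R$ as before, treating the epoch as one period.

By Mangasarian and Shiau (1987, Theorem 2.4), for each optimal solution of (1) at $(C,d)$ there is an optimal solution at $(C,d')$ within distance $K\|d-d'\|$. Let $\bar y$ be such a solution at $(C(\tau),D(\tau))$, close to the policy's LP solution. Suppose
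$$0\le\bar y_j-\tilde z_j\le D_j(\tau')\quad\text{for all }j.\tag{14}$$
Then no sale is lost and $\bar y$ can still be completed, so $R=0$.

By Lemma 3(b), except with probability $Ke^{-c\tau^{2\eta}}$,
$$\bar y_j-\tilde z_j=\lambda_j\big((p_j-q_j)\tau+q_j\tau'\big)+O(\tau^{1/2+\eta}),\qquad D_j(\tau')=\lambda_j\tau'+O(\tau^{1/2+\eta}).$$
For an unrounded class, both inequalities in (14) have margin at least $\lambda_j\theta\tau'=\lambda_j\tau^{\beta-\gamma}$. For a rounded class, one inequality is automatic. The other has margin at least $\lambda_j(\tau'-\theta\tau)$, which is asymptotic to $\lambda_j\tau^\beta$. These margins exceed the errors for large $\tau$.

Since $R\le r\cdot D(\tau)$, the Cauchy–Schwarz inequality gives $\mathrm ER\le K/\tau$. The last epoch has bounded length. The earlier values of $\log\tau_k$ exceed 1 and form a geometric sequence, so $\sum_k1/\tau_k\le K$.

**Necessity.** Let $T$ be large, and put $\theta=T^{-\gamma}$ and $\tau'=T^\beta$.

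*Suppose $\gamma\ge\beta-1/2$.* Put $p=\max\{\theta,4/\sqrt T\}$, $C=(1+p)T$ and $t=\max\{\tau',6\sqrt T\}$. The first epoch uses $q=(1,p)$, and $pt\le\sqrt T$. With probability at least $c$, all of the following hold:

- Class 1 arrivals in the first $T-t$ time units exceed their mean by between $4\sqrt T$ and $5\sqrt T$.
- Class 2 selections in that interval are within $\sqrt T$ of their mean.
- At least $t-\sqrt T$ class 1 customers arrive afterward.

No sale is then lost in the first $T-t$ time units. The policy accepts at least $pT-2\sqrt T$ class 2 customers, and hence at most $T+2\sqrt T$ class 1 customers. In hindsight, one can fill the capacity while serving $T+3\sqrt T$ class 1 customers. The loss is at least $(r_1-r_2)\sqrt T$.

*Suppose $\gamma\le1-\beta$.* Put $C=(1+\theta)T-1$. The first epoch rejects all of class 2, and $\theta T\ge\tau'$. With probability at least $c$,
$$T-4\sqrt T\le D_1(T)\le T-3\sqrt T,\qquad D_2(\tau')\le\tau'+\sqrt T,\qquad D_2(T)\ge T/2.$$
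The policy then sells at most $C+1-2\sqrt T$ units. The hindsight solution serves all of class 1 and fills the capacity. The loss is at least $r_2(2\sqrt T-1)$. ∎

## Appendix D. Lemmas

**Lemma 1.** *For every policy:*

(a) *If $\pi$ is optimal at $(C(\tau-1),D(\tau-1))$, then $R(\tau)\le L^\pi(\tau)$.*

(b) *If $\pi$ is optimal at $(C(\tau),D(\tau))$, then $R(\tau)\ge L^\pi(\tau)\ge0$. If $\pi$ is optimal at $(C,D(T))$, then $\sum_\tau R(\tau)\ge\sum_\tau L^\pi(\tau)$.*

(c) *$\mathrm{Reg}(T)\ge c$.*

*Proof.* Parts (a) and (b) follow from (3) and its sum over $\tau$. For (c), set each capacity to half the smallest positive entry of $A$. No customer can be served, but (1) has value at least $c$ whenever someone arrives. ∎

**Lemma 2.** *Every probabilistic allocation policy satisfies*
$$\sum_\tau\mathrm E\ell(\tau)\le\|\lambda\|+\sum_{\tau,j}\lambda_j\,\mathrm E\big[q_j(\tau)\mathbf 1\{p_j(\tau)<1/(\lambda_j\tau)\}\big].$$

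*Proof.* We follow the lost-sales accounting of Bumpensanti and Wang. Consider the stopping time at which class $j$ first ceases to fit. The expected number of class $j$ arrivals in the next unit of time is at most $\lambda_j$. Any later lost sale of this class occurs in a period that starts with $A_j\not\le C(\tau)$. In such a period, $y_j(\tau)<1$. ∎

**Lemma 3 (standard probability bounds).**

(a) *(Cramér; see Feller 1971, §XVI.7.) Let $S_k$ be a sum of $k$ i.i.d. centered variables with variance $v>0$ and a moment generating function that is finite near zero. Then $\mathbb P(S_k>x\sqrt{vk})/\bar\Phi(x)\to1$ uniformly for $0\le x\le k^{1/7}$. Moreover, $\bar\Phi(x)=\Theta(e^{-x^2/2}/(1+x))$ on $x\ge0$.*

(b) *(Bernstein.) A Poisson variable with mean at most $K\tau$ deviates from its mean by at least $x$, where $0\le x\le\tau$, with probability at most $2e^{-cx^2/\tau}$.*

(c) *Suppose each of $H$ successive trials succeeds with conditional probability at least $\varphi$. Then fewer than $H\varphi/2$ succeed with probability at most $4/(H\varphi)$.*

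Part (c) follows from binomial domination and Chebyshev's inequality.

**Lemma 4.** *Suppose the fares are generic. Then (1) has a unique solution $y(C,d)$, which is Lipschitz in $(C,d)$. The price vector of a basis is optimal if and only if the basic solution*
$$y_U=d_U,\qquad y_B=A_{S,B}^{-1}(C_S-A_{S,U}d_U),\qquad y_k=0\ \ (k\notin B\cup U)$$
*is feasible, and in that case this solution is $y(C,d)$.*

*For each $j$ there is a finite set $\mathcal G_j$ of vectors, each satisfying $\sum_k\lambda_kg_k^2\le\sigma^2\lambda_j^2$, with the following property. Changing $d$ to $d'$ changes each of $y_j$ and $d_j-y_j$ by at most $\max_{g\in\mathcal G_j}|g\cdot(d'-d)|$.*

*Proof.* If $\pi$ is optimal, then (2) and genericity force every optimal $y$ to have the displayed form. Conversely, if the displayed vector is feasible, complementary slackness shows that it and $\pi$ are optimal. Thus finitely many closed convex cones cover the domain, and $y$ is linear on each. It follows that $y$ is continuous and Lipschitz.

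Let $\mathcal G_j$ consist of the gradients in $d$ of the linear formulas for $y_j$ and $d_j-y_j$. If $j\in B$, the required bound on these gradients follows from (4). Otherwise each gradient is $0$ or $e_j$. The bound holds for $e_j$ because $(\{l\},\{j\})$ is a basis whenever $a_{lj}>0$, so $\sigma^2\ge1/\lambda_j$. Integrating along the segment from $d$ to $d'$ finishes the proof. ∎

**Lemma 5.** *In the setting of Appendix B.2, let $(C,\tau)$ be good, with $\tau$ large. Suppose $\|d-\tau\lambda\|\le\tau^{2/3}$ and $X+g\cdot(d-\tau\lambda)<0$. Then every $\pi'\in\mathcal P$ that is optimal at $(C,d)$ has $\mu^{\pi'}_j\ge c$.*

*Proof.* By Lemma 4, $y(C,d)$ is within $K\tau^{2/3}$ of $y(C,\tau\lambda)$. So $y(C,d)$ has $y_j>0$, has $0<y_i<d_i$ for $i\in B\setminus\{j\}$, and leaves slack on every resource outside $S$. By (2), the vector $\pi'$ vanishes outside $S$, satisfies $\pi'\cdot A_i=r_i$ for $i\in B\setminus\{j\}$, and has $\nu^{\pi'}_j=0$.

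If also $\mu^{\pi'}_j=0$, then $\pi'$ is the price vector of $(S,B)$. Lemma 4 would then give $d_j-y_j=X+g\cdot(d-\tau\lambda)<0$, which is impossible. Hence $\mu^{\pi'}_j>0$, and the claim follows because $\mathcal P$ is finite. ∎
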